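# A Short Proof of the Equivalence Between Self-Consistent Classifiers and Probability Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Patrone and Kearsley showed that the prevalence values at which pairwise Bayes classifiers change their labels determine the multiclass Bayes classifier and its uncertainty. They also showed that self-consistency and normalizability give arbitrary classifiers the same probabilistic meaning. The goal of this paper is to prove this equivalence more simply. We replace density ratios, which are indeterminate where two densities vanish, by a linear balance equation that holds everywhere. The theory then follows from three lemmas of a few lines each, with no assumption that the supports coincide. A fourth lemma shows that the law of total probability implies self-consistency, an implication announced but not proved in the original work. We also identify one statement there that needs qualification when there are more than two classes.

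## 1. Introduction

A classifier returns labels, whereas uncertainty quantification requires probabilities. This raises two questions: (i) can the probabilities be recovered from the labels of a Bayes classifier; and (ii) when do the labels of an arbitrary classifier come from probability distributions at all? Patrone and Kearsley [1] answer both by varying the prevalence of the classes and recording where each label changes. Their main result is the resulting equivalence between classifiers and class-conditional densities. It consists of their Constructions 1–2, Lemma 2, and Propositions 3–4, which build on the binary Propositions 1–2.

The purpose of this manuscript is to give a short, self-contained proof of these results, which we collect in Theorem 1. The difficulty in Ref. [1] comes from the density ratio $P_k/P_j$. It equals $0/0$ where both densities vanish, although a classifier still returns a label there. Our approach is to work with the equation

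$$(P_j+P_k)\,t_{jk}=P_k,$$

where $t_{jk}$ is the prevalence at which the label changes from $k$ to $j$. At the troublesome points this reads $0=0$, whatever the classifier does. Question (i) becomes the uniqueness of a solution up to scale, and question (ii) becomes its existence and normalization.

One qualification is needed. Proposition 3 of Ref. [1] identifies a classifier as Bayes optimal from hypotheses that involve only its pairwise restrictions. We prove that these restrictions are Bayes optimal, and that so is the multiclass classifier built from them. For two classes this is the literal statement. For three or more, the literal statement is false (Example 1).

Several ingredients have earlier origins. Estimating probabilities from label changes goes back to Langford and Zadrozny [3], and the binary level-set theory appears in Ref. [2]. For positive densities, Eq. (1) below is the coupling formula of Price et al. [4]. Linear equations of the above type underlie the coupling methods of Wu, Lin, and Weng [5]. Reading weights off one row of a positive consistent matrix is classical in paired comparisons [6,7]. For positive finite matrices, Lemma 4 amounts to the criterion behind the harmonic consistency index of Stein and Mizzi [8]. Our contribution is to arrange these ideas so that vanishing densities and meaningless labels need no theory of their own. No cited result is assumed in the proofs.

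Section 2 gives the definitions and states the theorem. Sections 3 and 4 answer questions (i) and (ii). Section 5 illustrates the role of the hypotheses. Section 6 compares the two proofs and treats multiclass normalization.

### 1.1. On Notation

- There are $K\ge2$ classes, and inputs $r$ lie in a measure space $\Gamma$.
- A **weight vector** is a nonzero $p\in[0,\infty)^K$.
- **Densities** $P=(P_1,\dots,P_K)$ are bounded probability densities whose supports cover $\Gamma$, as in Ref. [1]. Thus every $P(r)$ is a weight vector. We write $\Gamma_{jk}=\{r:P_j(r)+P_k(r)>0\}$.
- A prevalence $q$ is any probability vector. The symbol $\chi$ denotes one with strictly positive entries.
- For $0<a<\infty$ we set $a/0=a\cdot\infty=\infty$ and $a/\infty=0$. The forms $0/0$ and $0\cdot\infty$ are never evaluated.
- We omit the argument $r$ when it is fixed.

## 2. Mathematical Setting

### 2.1. Classifiers and the Ratios They Induce

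For prevalence $q$, a Bayes classifier assigns $r$ to a class that maximizes $q_jP_j(r)$, with ties broken arbitrarily. In a population with prevalence $\chi$, the label $j$ is correct with probability $\chi_jP_j(r)/(\chi\cdot P(r))$. The **inherent uncertainty** $u(r;\chi)$ is one minus the largest of these probabilities. We wish to compute these quantities from two-class problems alone.

**Definition 1.** A **pairwise family** consists of maps $C_{jk}:\Gamma\times[0,1]\to\{j,k\}$ for $j\ne k$. The family is **Bayes for** $P$ if $C_{jk}(r,\alpha)=j$ whenever $\alpha P_j(r)>(1-\alpha)P_k(r)$, and $C_{jk}(r,\alpha)=k$ whenever $\alpha P_j(r)<(1-\alpha)P_k(r)$.

**Remark 1.** In Ref. [1], $C_{jk}$ is obtained by restricting a classifier $\hat C(r,q)$ to the edge $q_j=\alpha$, $q_k=1-\alpha$ of the simplex, and then extending it arbitrarily beyond $\Gamma_{jk}$. Definition 1 includes all such extensions, since it imposes nothing where $P_j=P_k=0$.

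**Definition 2.** We say that $C_{jk}(r,\cdot)$ **switches at** $t\in[0,1]$ if it equals $k$ for $\alpha<t$ and $j$ for $\alpha>t$. There is at most one such $t$, and its existence is the monotonicity property of Ref. [1]. Let $t_{jk}(r)$ be this value when it exists, and any number in $[0,1]$ otherwise. Set $t_{jj}=1/2$, and define

$$R_{jk}=\frac{t_{jk}}{1-t_{jk}}\in[0,\infty],\qquad \pi_j(\chi)=\frac{\chi_j}{\sum_k\chi_kR_{jk}}.\tag{1}$$

The $R_{jk}$ are the **induced density ratios**. The last denominator is positive because $R_{jj}=1$.

**Definition 3.** A matrix $R\in[0,\infty]^{K\times K}$ with unit diagonal is **self-consistent** if there is a nonempty set $W$ of classes such that

- (a) $0<R_{jk}<\infty$ and $R_{ij}R_{jk}=R_{ik}$ for all $i,j,k\in W$;
- (b) $R_{jk}=0$ and $R_{kj}=\infty$ for all $j\in W$ and $k\notin W$.

The set $W$ is unique, since it indexes the rows with no infinite entry. A pairwise family is **self-consistent** if, for every $r$, the matrix $R(r)$ is self-consistent and $C_{jk}(r,\cdot)$ switches whenever $j$ or $k$ lies in $W(r)$.

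**Definition 4.** A weight vector $p$ **balances** $R$ if

$$(p_j+p_k)\,t_{jk}=p_k\qquad\text{for all } j,k,\tag{2}$$

where $t$ and $R$ are related by Eq. (1). A family is **normalizable** if there are densities $P$ such that $P(r)$ balances $R(r)$ for every $r$.

**Remark 2.** Equation (2) is empty if $p_j=p_k=0$, and otherwise it is equivalent to $R_{jk}=p_k/p_j$. Balance is therefore exactly the representation by ratios, excluding indeterminate forms, used in Ref. [1]. It is preserved when $p$ is multiplied by a positive number.

### 2.2. Statement of the Equivalence

**Theorem 1 (Patrone–Kearsley).**

**I. Class-switching and reconstruction.** *Suppose that a pairwise family is Bayes for $P$. On $\Gamma_{jk}$, the classifier $C_{jk}$ switches at $t_{jk}=P_k/(P_j+P_k)$, and $\alpha P_j-(1-\alpha)P_k$ has the sign of $\alpha-t_{jk}$. Whatever values in $[0,1]$ the $t_{jk}$, $j\ne k$, are given outside $\Gamma_{jk}$, we have*

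$$\pi_j(\chi)=\frac{\chi_jP_j}{\chi\cdot P}\quad\text{on all of }\Gamma.$$

*Thus $\operatorname{argmax}_j\pi_j(\chi)$ is the Bayes classifier for $\chi$, and $u=1-\max_j\pi_j(\chi)$. Moreover, $\operatorname{argmax}_j\,(q_j/\sum_kR_{jk})$ is the Bayes classifier for every $q$.*

**II. Self-consistency and total probability.** *A matrix $R$ with unit diagonal is self-consistent if and only if it is balanced by a weight vector, which may be taken in $[0,1]^K$. In that case the law of total probability*

$$\sum_j\pi_j(\chi)=1\tag{3}$$

*holds for every $\chi$. Conversely, if $R_{kj}=1/R_{jk}$ for all $j,k$ and Eq. (3) holds for one $\chi$, then $R$ is self-consistent.*

**III. Identification.** *A pairwise family is Bayes for $P$ if and only if it is self-consistent and $P(r)$ balances $R(r)$ for every $r$. In particular, it is Bayes for some densities if and only if it is self-consistent and normalizable, and then Part I applies.*

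**IV. Binary existence.** *Let $K=2$ and let $\Gamma$ have finite measure. Suppose that a family is self-consistent, that $R_{12}$ is measurable, and that $\{R_{12}<1\}$ and $\{R_{12}>1\}$ both have positive measure. Then the family is Bayes for some densities.*

**Remark 3.** The four parts correspond to Ref. [1] as follows.

- Part I contains Propositions 1–2 and Constructions 1–2. Its sign statement says that the decision boundaries are the level sets $\{t_{jk}=\alpha\}$, which partition $\Gamma_{jk}$ and are ordered by $\alpha$.
- Parts II and III contain Lemma 2, Proposition 3 (read as in Sec. 1), and the normalization criterion. The hypothesis $R_{kj}=1/R_{jk}$ is automatic for the induced ratios of Ref. [1], because $C_{jk}$ and $C_{kj}$ traverse one edge in opposite directions.
- Part IV contains Proposition 4. We do not need its assumptions that $\Gamma$ is compact and that $R_{12}$ is positive and bounded.

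## 3. From Bayes Classifiers to Probabilities

### 3.1. Class-Switching for One Pair

We begin by showing that, for a single pair, switching at the right value is the same as being Bayes optimal. Because this is an equivalence, it serves for both of our questions.

**Lemma 1.** *Fix $r$ and $j\ne k$. Then $C_{jk}(r,\cdot)$ obeys the Bayes rule of Definition 1 if and only if either $P_j=P_k=0$, or $P_j+P_k>0$ and it switches at $P_k/(P_j+P_k)$.*

**Proof.** The rule depends only on the sign of

$$\alpha P_j-(1-\alpha)P_k=(P_j+P_k)\,\alpha-P_k.\tag{4}$$

If $P_j=P_k=0$, this vanishes and the rule imposes nothing. Otherwise it has the sign of $\alpha-P_k/(P_j+P_k)$. ∎

### 3.2. Assembling the Pairs

Next we solve the balance equation.

**Lemma 2.** *If $p$ balances $R$, then $\pi_j(\chi)=\chi_jp_j/(\chi\cdot p)$ for all $j$ and $\chi$.*

**Proof.** If $p_j>0$, then $R_{jk}=p_k/p_j$ for all $k$, so $\sum_k\chi_kR_{jk}=(\chi\cdot p)/p_j$. If $p_j=0$, choose $k$ with $p_k>0$. Then $R_{jk}=\infty$, so $\pi_j=0$. ∎

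Taking $\chi$ uniform shows that a balancing vector is unique up to scale:

$$\frac{p_j}{\sum_kp_k}=\frac1{\sum_kR_{jk}}.\tag{5}$$

**Proof of Part I.** Lemma 1 and Eq. (4) give the claims on $\Gamma_{jk}$. Hence Eq. (2) holds there with $p=P(r)$. Outside $\Gamma_{jk}$ it reads $0=0$. Thus $P(r)$ balances $R(r)$ everywhere, and Lemma 2 gives the formula for $\pi_j$. The last claim follows from Eq. (5). ∎

## 4. Deciding When Arbitrary Classifiers Are Bayes Optimal

### 4.1. Self-Consistency and Total Probability

We no longer assume that densities exist, and ask when Eq. (2) has a solution.

**Lemma 3.** *A matrix $R$ with unit diagonal is self-consistent if and only if some weight vector balances it. For every such vector $p$, we have $W=\{j:p_j>0\}$.*

**Proof.** If $p$ balances $R$, then the ratios $R_{jk}=p_k/p_j$ satisfy (a) and (b) with $W=\{j:p_j>0\}$.

Conversely, choose $i\in W$ and let $p_k=R_{ik}$. This is positive and finite on $W$ and zero elsewhere. The identity $R_{jk}=p_k/p_j$ follows from (a) when both indices lie in $W$, and from (b) when exactly one does. When neither does, Eq. (2) reads $0=0$. ∎

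The next lemma supplies the implication announced in Sec. 4.2.1 of Ref. [1] but not proved there. It is used only for the last sentence of Part II.

**Lemma 4.** *Let $R$ have unit diagonal and satisfy $R_{kj}=1/R_{jk}$. If Eq. (3) holds for one $\chi$, then $x_j=\pi_j(\chi)/\chi_j$ balances $R$.*

**Proof.** Let $T=\chi\cdot x$, and let $J=\{j:x_j>0\}$, which indexes the finite rows. For $j\in J$ we have $x_j=x_j^2\sum_k\chi_kR_{jk}$, so

$$T-T^2=\sum_{j\in J}\sum_k\chi_j\chi_k\,(x_j^2R_{jk}-x_jx_k).$$

The diagonal terms vanish. For $j,k\in J$, both $R_{jk}$ and $1/R_{jk}$ are finite. Combining the terms $(j,k)$ and $(k,j)$ gives

$$T-T^2=\sum_{\substack{j,k\in J\\ j<k}}\chi_j\chi_k\frac{(x_jR_{jk}-x_k)^2}{R_{jk}}+\sum_{j\in J,\;k\notin J}\chi_j\chi_k\,x_j^2R_{jk}.$$

Since $T=1$, we have $x\ne0$, and each of these nonnegative terms vanishes. Thus $R_{jk}=x_k/x_j$ for every pair appearing in the sums and, by taking reciprocals, for its transpose. The remaining pairs have $j=k$ or $x_j=x_k=0$, and satisfy Eq. (2) trivially. ∎

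**Proof of Part II.** The first claim is Lemma 3, after rescaling $p$ to have sum one. Summing Lemma 2 over $j$ gives Eq. (3). The converse follows from Lemmas 4 and 3. ∎

### 4.2. Identifying the Bayes Classifier

It remains to read Lemma 1 in the opposite direction.

**Proof of Part III.** Suppose that the family is Bayes for $P$. By the proof of Part I, $P(r)$ balances $R(r)$. By Lemma 3, $R(r)$ is self-consistent with $W(r)=\{j:P_j(r)>0\}$. Every pair meeting $W(r)$ switches by Lemma 1.

Conversely, suppose that the family is self-consistent and balanced by $P$. If $P_j(r)+P_k(r)>0$, then $j$ or $k$ lies in $W(r)$ by Lemma 3. Hence $C_{jk}(r,\cdot)$ switches at $t_{jk}$, which equals $P_k/(P_j+P_k)$ by Eq. (2). Lemma 1 shows that the family is Bayes for $P$. ∎

### 4.3. Normalization in the Binary Case

Balance leaves one positive factor free at each $r$. For two classes, a suitable factor can be written down.

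**Proof of Part IV.** By Lemma 3 and Eq. (2), the measurable vector $p=(1-t_{12},t_{12})$ balances $R$. The function $f=p_1-p_2$ is positive where $R_{12}<1$ and negative where $R_{12}>1$. Hence

$$a=\int_{f>0}f\,dr\qquad\text{and}\qquad b=-\int_{f<0}f\,dr$$

are positive and finite. Let $w=1/a$ where $f>0$ and $w=1/b$ elsewhere, so that $\int wf\,dr=0$. Then $P=2wp/\int w\,dr$ is bounded and satisfies

$$\int(P_1+P_2)\,dr=2,\qquad\int(P_1-P_2)\,dr=0.$$

Thus $P$ consists of densities that balance $R$, and Part III applies. ∎

This completes the proof of Theorem 1.

## 5. The Hypotheses Seen Through Examples

Our first example explains the reading of Proposition 3 of Ref. [1] adopted above.

**Example 1 (edges do not control the interior).** Let $\Gamma=[0,1]$ and $P_1=P_2=P_3=1$. Let $\hat C(r,q)$ be the least index that maximizes $q_j$, except that $\hat C(r,q)=2$ at $q=(1/2,1/4,1/4)$. Its pairwise restrictions are Bayes for $P$. They are therefore self-consistent, and their induced ratios are those of $P$. Yet $\hat C$ is not Bayes at the exceptional $q$.

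In general, under the hypotheses of Part III, a label $\hat C(r,\chi)$ is Bayes exactly when it maximizes $\pi_j(\chi)$. The interior values must therefore be those constructed in Part I.

**Example 2 (two implicit conventions).** The set $W$ must be nonempty. Otherwise conditions (a) and (b) hold vacuously for a matrix with $R_{12}=R_{23}=R_{31}=\infty$, for which all three $\pi_j$ vanish and Eq. (3) fails.

Similarly, the sets of "finite" measure in Proposition 4 of Ref. [1] must have positive measure, as its proof requires. The constant ratio $R_{12}=2$, for instance, admits no densities. That proof also integrates $R_{12}$, so our measurability hypothesis is implicit in it.

## 6. Discussion

### 6.1. On What Has Been Simplified

The table lists the steps of Ref. [1] and their replacements.

| Result | Argument in Ref. [1] | Argument here |
|---|---|---|
| Level sets and class-switching | A monotone-class lemma (sketched), a level-set proposition quoted from Ref. [2], and a supremum–infimum argument with separate endpoint cases | The sign of Eq. (4) |
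| Multiclass reconstruction | One construction for equal supports, two notions of extension, and a second construction | Lemma 2 |
| Representation by ratios | Factoring every entry, rescaling the factors until they agree, and then adding vanishing classes | One row of $R$ |
| Total probability | A separate calculation restricted to $W$ | Summing Lemma 2 |
| Identification | Rebuilding the supports from two families of auxiliary sets | Lemma 1 read backward |
| Binary existence | A linear system in three constants, with a positivity argument | One explicit weight |

We retain two ideas from Ref. [1]: an infinite ratio forces a class probability to zero, and a piecewise constant weight suffices for binary normalization. The savings come from Eq. (2), which holds for every pair at every point. This lets Lemmas 1 and 2 be proved once and used in both directions.

### 6.2. Normalization for More Than Two Classes

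Reference [1] leaves open the measurability of the induced densities and an explicit test for multiclass normalizability. Neither is needed for Theorem 1, but Eq. (5) addresses both. If $R$ is measurable and self-consistent, then $p_j=1/\sum_kR_{jk}$ is a measurable balancing vector, and every other balancing vector is a positive multiple of it.

Choosing this multiple is a one-period instance of the Dalang–Morton–Willinger theorem [9]. We give the proof by exponential minimization, an idea used for that theorem by Rogers [10].

**Proposition 1.** *Let $\Gamma$ have finite positive measure, and consider a self-consistent family with measurable $R$. Let $H=\{v\in\mathbb R^K:\sum_jv_j=0\}$. The family is normalizable if and only if every $v\in H$ with $v\cdot p\ge0$ almost everywhere has $v\cdot p=0$ almost everywhere.*

**Proof.** Balancing densities have the form $P=wp$ with $w>0$. For $v\in H$ they give $\int w\,(v\cdot p)\,dr=\sum_jv_j=0$, which proves necessity.

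For sufficiency, let $N=\{v\in H:v\cdot p=0\text{ a.e.}\}$, and let $L$ be its orthogonal complement in $H$. For nonzero $v\in L$, the hypothesis applied to $-v$ gives $\int(v\cdot p)^+dr>0$. By homogeneity and compactness of the unit sphere, there is $c>0$ such that

$$F(v):=\int e^{v\cdot p}\,dr\ \ge\ \int(v\cdot p)^+dr\ \ge\ c|v|\qquad(v\in L).$$

The function $F$ is smooth because $p$ is bounded and $\Gamma$ has finite measure. Hence it attains its minimum on $L$ at some $v_*$. Since $F$ is invariant under translation by $N$, the point $v_*$ also minimizes $F$ on $H$.

Differentiating along $e_j-e_k$ shows that the $K$ integrals $\int e^{v_*\cdot p}p_j\,dr$ are equal. Their sum is $F(v_*)$. Thus $P=Ke^{v_*\cdot p}\,p/F(v_*)$ consists of bounded densities that balance $R$. ∎

### 6.3. Limitations and Open Directions

Like Ref. [1], we assume that Bayes optimality holds pointwise and that switching values are known exactly. In practice they are known only to within intervals. Equation (1) is monotone in each $R_{jk}$, so such intervals give bounds on the class probabilities. We have not addressed how the intervals shrink with the amount of training data, or how to enforce self-consistency during training.
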